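# Freezing thresholds for nonmonotone line search with variable sample size in linear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of Krejić and Krklec Jerinkić for nonmonotone line search with variable sample size assumes that the estimated sampling error stays away from zero. We study what remains without this assumption for linear least squares with $n$ unknowns and Armijo-type rules with bounded memory. If the directions are gradient related and the initial sample size $N_0$ exceeds $n$, the method converges to the solution for almost all data. For the negative gradient direction this bound is optimal: if $2\le N_0\le n$, then on an open set of data the sample size freezes, that is, it never changes.

For Gaussian regression with the negative gradient direction and $N_0/n$ bounded away from zero, the probability of freezing tends to one once $n-N_0$ exceeds a constant multiple of $n^{3/4}$. The exponent is optimal if the line search tolerances are $O(k^{-3/2})$. We find the exact constant when the features are scaled so that unit steps are always accepted. For step halving and an explicit range of larger scales, tolerances proportional to $k^{-\nu}$ with $1<\nu<3/2$ change the exponent to exactly $1-1/(4\nu-2)$.

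**Key words:** nonmonotone line search, variable sample size, least squares, phase transition

## 1 Introduction

We are concerned with the sample average problem

$$\min_{x\in\mathbb R^n}\hat f_{N_{\max}}(x),\qquad \hat f_N(x)=\frac1N\sum_{i=1}^N(a_i^Tx-y_i)^2. \tag{1}$$

Variable sample size methods work at iteration $k$ with the first $N_k$ terms only. The sizes may follow a prescribed schedule [8], or be controlled by inexact restoration [3]. They may also be chosen by comparing the progress of an iteration with the width $\varepsilon_\delta^{N_k}(x_k)$ of a confidence interval. This last idea was developed for trust region methods by Bastin, Cirillo and Toint [1] and for monotone line search in [11]. Krejić and Krklec Jerinkić [12] combined it with the nonmonotone rules of [9], [15] and [20], and tested it on problems of the form (1).

The central fact in [11] and [12] is that $N_k=N_{\max}$ for all large $k$. Its proof uses assumption A3 of [12],

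$$\liminf_{k\to\infty}\varepsilon_\delta^{N_k}(x_k)>0. \tag{2}$$

This is a hypothesis on the run, and one might expect it to be automatic for noisy data. However, a model with $n$ unknowns can fit $n$ noisy observations exactly. The progress and the estimated error may then vanish together, and their ratio decides whether more data are ever used.

Small samples are known to mislead variance tests. Chow and Robbins [5] inflate the sample variance to prevent premature stopping, and [4] adds a safeguard for small batches. Jastrzębski [10] shows that a terminating test on the current sample cannot guarantee a relative variance bound for the gradient. These works concern freshly drawn samples. The behavior of least squares and gradient descent near $N=n$ is studied in [2] and [13], without sample size control. We know of no earlier result that determines when (2) can be removed, or how likely the scheme of [12] is to fail.

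We say that the algorithm *freezes* if $N_k=N_0$ for all $k$. Our results concern the Armijo-type rules with bounded memory stated in Section 2, in exact arithmetic.

In Section 3 we show that the negative gradient method solves (1) for almost all data if and only if $N_0>n$. The positive half holds for all gradient related directions.

Section 4 turns to Gaussian data. With the parameter values of [12] and small $N_0/n$, both the negative gradient and the spectral gradient methods freeze, except with exponentially small probability. For a wide class of directions, with $N_0/n$ bounded away from zero and $n-N_0\ge Cn^{3/4}$, the sample size stays unchanged for at least $\exp(c\sqrt n)$ iterations with high probability.

Section 5 contains the main results, which locate the freezing threshold of the negative gradient method for Gaussian data. If the features are scaled so that unit steps are always accepted, the threshold is $n-N_0=c_*n^{3/4}$ with an explicit $c_*$. For step halving, an explicit range of larger scales, and tolerances proportional to $k^{-\nu}$ with $\nu>1$, it is $n-N_0=n^{\theta(\nu)+o(1)}$, where

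$$\theta(\nu)=\min\Big\{\frac34,\ 1-\frac1{4\nu-2}\Big\}. \tag{3}$$

Thus nonmonotonicity can enlarge the range of initial sizes that freeze.

## 2 The algorithm

Let $g_k=\nabla\hat f_{N_k}(x_k)$, and let $p_k$ be a descent direction, with $p_k=0$ if $g_k=0$. The step size $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$\hat f_{N_k}(x_k+\alpha p_k)\le\tilde C_k+\varepsilon_k+\eta\alpha p_k^Tg_k. \tag{4}$$

Here $\beta,\eta\in(0,1)$, and the tolerances $\varepsilon_k\ge0$ are prescribed and summable. The progress is $dm_k=-\alpha_kp_k^Tg_k$.

Two reference values are allowed. In the *max rule*, $\tilde C_k$ is the largest of the last $M$ values $\hat f_{N_j}(x_j)$, $j\le k$. In the *average rule*, $\tilde C_k=\max\{C_k,\hat f_{N_k}(x_k)\}$, where $C_0=\hat f_{N_0}(x_0)$, $Q_0=1$ and

$$Q_{k+1}=\tilde\eta_kQ_k+1,\qquad C_{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)C_k+\frac{\hat f_{N_{k+1}}(x_{k+1})}{Q_{k+1}}.$$

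The weights $\tilde\eta_k\in[0,\eta_{\max}]$ are prescribed, and $\eta_{\max}<1$. We put $\eta_{\max}=0$ for the max rule and $M=1$ for the average rule. The monotone Armijo rule is the max rule with $M=1$ and $\varepsilon_k=0$.

For a fixed quantile $z>0$, the lack of precision is

$$\varepsilon_\delta^N(x)=\frac{z\,\hat\sigma_N(x)}{\sqrt N},\qquad \hat\sigma_N^2(x)=\frac1{N-1}\sum_{i=1}^N\big((a_i^Tx-y_i)^2-\hat f_N(x)\big)^2.$$

The following combines Algorithms 1–3 of [12] for the rule (4).

**ALGORITHM 1.**

**S0** Choose $x_0$, $d\in(0,1]$, $\nu_1\in(0,1)$ and $2\le N_0<N_{\max}$. Put $N_0^{\min}=N_0$ and $k=0$.

**S1** Compute $p_k$, $\alpha_k$, $dm_k$ and $x_{k+1}=x_k+\alpha_kp_k$.

**S2** Write $D(N)=d\,\varepsilon_\delta^N(x_k)$ and define a candidate $N_k^+$.

- If $dm_k\ge D(N_k)$, take the largest $N\in[N_k^{\min},N_k]$ with $dm_k\le D(N)$, or $N_k^{\min}$ if there is none.
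- If $\nu_1D(N_k)\le dm_k<D(N_k)$, take the smallest $N\in(N_k,N_{\max}]$ with $dm_k\ge D(N)$, or $N_{\max}$ if there is none.
- Otherwise take $N_{\max}$.

**S3** If $N_k^+\ge N_k$, put $N_{k+1}=N_k^+$. Otherwise a safeguard, whose form is irrelevant here, selects $N_{k+1}\in\{N_k^+,N_k\}$.

**S4** Put $N_{k+1}^{\min}=N_{k+1}$ if the size $N=N_{k+1}$ exceeds $N_k$, has been used before, and satisfies

$$\hat f_N(x_h)-\hat f_N(x_{k+1})<(k+1-h)\frac N{N_{\max}}\varepsilon_\delta^N(x_{k+1}),$$

where $h$ is the iteration at which its previous period of use began. Otherwise put $N_{k+1}^{\min}=N_k^{\min}$. Increase $k$ and return to S1.

If $L$ is the largest eigenvalue of the Hessian of $\hat f_{N_k}$, then (4) holds for every $\alpha\le2(1-\eta)|p_k^Tg_k|/(L\|p_k\|^2)$. Therefore

$$\alpha_k\ge\min\Big\{1,\ \frac{2\beta(1-\eta)|p_k^Tg_k|}{L\|p_k\|^2}\Big\}. \tag{5}$$

The next lemma is a variant of the linear convergence arguments in [6], [20] and [12]. We need its explicit dependence on $t$.

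**Lemma 2.1.** *Suppose that $N_k=N$ for $k\ge k_0$. Put $\Delta_k=\hat f_N(x_k)-\min\hat f_N$ and $\Phi_k=\tilde C_k-\min\hat f_N$. Assume that $dm_k\ge t\Delta_k$ and $\Delta_{k+1}\le\Gamma\Delta_k$ for $k\ge k_0$, where $t,\Gamma>0$. Then, with $q=(1-\eta_{\max})\eta t/(\Gamma+\eta t)$ and $k\ge k_0$,*

$$\Delta_k\le\Phi_k,\qquad\Phi_{k+1}\le\Phi_k+\varepsilon_k,\qquad\Phi_{k+M}\le(1-q)\Big(\Phi_k+\sum_{j=k}^{k+M-1}\varepsilon_j\Big). \tag{6}$$

*In particular $\Delta_k\to0$, and the convergence is R-linear if that of $\varepsilon_k$ is.*

*Proof.* The first inequality holds by definition. By (4),

$$\Delta_{k+1}\le\Phi_k+\varepsilon_k-\eta t\Delta_{k+1}/\Gamma.$$

Hence $\Delta_{k+1}\le(1-q_0)(\Phi_k+\varepsilon_k)$ with $q_0=\eta t/(\Gamma+\eta t)$.

For the max rule, $\Phi_{k+1}\le\max\{\Phi_k,\Delta_{k+1}\}\le\Phi_k+\varepsilon_k$. So each of $\Delta_{k+1},\dots,\Delta_{k+M}$ is bounded by the last expression in (6), and their maximum is $\Phi_{k+M}$.

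For the average rule, both $\Delta_{k+1}$ and $C_{k+1}-\min\hat f_N$ are at most $(1-q_0/Q_{k+1})(\Phi_k+\varepsilon_k)$, and $Q_{k+1}\le1/(1-\eta_{\max})$. The last assertion follows by iterating (6). ■

We now fix notation for the case $m:=N_0\le n$. Let $A$ have the rows $a_1^T,\dots,a_m^T$, assumed linearly independent, and let $y=(y_1,\dots,y_m)^T$. The matrix $K=\frac2mAA^T$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_m$ and orthonormal eigenvectors $v_1,\dots,v_m$. The $\lambda_j$ are also the nonzero eigenvalues of the Hessian of $\hat f_m$.

The *fixed-sample run* is the line search method applied to $\hat f_m$ alone. Along it, put $r_k=Ax_k-y$, $u_k=r_k/\|r_k\|$ and $f_k=\|r_k\|^2/m$. Direct calculation gives

$$\|g_k\|^2=2f_k\,u_k^TKu_k\ge2\lambda_1f_k \tag{7}$$

and

$$\varepsilon_\delta^m(x_k)=z\psi(u_k)f_k,\qquad\psi(u)^2=\frac{m\|u\|_4^4-1}{m-1}\le1.$$

The size $m$ cannot be decreased, and it is increased as soon as $dm_k<d\,\varepsilon_\delta^m(x_k)$. Consequently, *Algorithm 1 freezes if and only if the fixed-sample run satisfies*

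$$dm_k\ge dz\,\psi(u_k)f_k \tag{8}$$

*for all $k$ with $r_k\ne0$.*

By *scaled gradient directions* we mean $p_k=-\gamma_kg_k$ with

$$\min\{1,1/\lambda_m\}\le\gamma_k\le\max\{1,1/\lambda_1\}$$

along the fixed-sample run. They include the negative gradient. They also include the spectral gradient with $\gamma_0=1$, whose later coefficients are inverse Rayleigh quotients of the Hessian on the row space of $A$. For these directions,

$$r_{k+1}=(I-\alpha_k\gamma_kK)r_k,\qquad dm_k\ge2\lambda_1\min\Big\{\gamma_k,\frac{2\beta(1-\eta)}{\lambda_m}\Big\}f_k. \tag{9}$$

A frozen run almost never solves (1).

**Lemma 2.2.** *Fix $x_0$. With scaled gradient directions, the fixed-sample run converges to $x_\infty=x_0-A^+r_0$. For Lebesgue almost all data, $\nabla\hat f_{N_{\max}}(x_\infty)\ne0$.*

*Proof.* By (9) and Lemma 2.1, $r_k\to0$. Since $x_k-x_0$ lies in the row space of $A$, it equals $A^+(r_k-r_0)$. The limit does not depend on $y_{N_{\max}}$. The full gradient at that point is affine in $y_{N_{\max}}$, with slope $-2a_{N_{\max}}/N_{\max}$. So it vanishes only on a null set. ■

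## 3 Fixed dimension

We use the standard condition for gradient related directions, which is A7 in [12].

**A 1.** *There are $c_1,c_2>0$ such that $p_k^Tg_k\le-c_1\|g_k\|^2$ and $\|p_k\|\le c_2\|g_k\|$ for all large $k$.*

**Theorem 3.1.** *Let $N_0\ge n+1$. Outside a Lebesgue null set of data, every run of Algorithm 1 that satisfies A1 has $N_k=N_{\max}$ for all large $k$ and converges to the unique solution of (1). The convergence is R-linear if $\varepsilon_k\to0$ R-linearly.*

*Proof.* Let $A_N$ and $y^N$ collect the first $N$ observations. Outside a null set, the following hold for all $N\ge n+1$ and all $\varsigma\in\{\pm1\}^N$.

1. $A_N$ has rank $n$, $y^N\notin\operatorname{range}A_N$, and $A_N^T\varsigma\ne0$.
2. If $N\ge n+2$, then $y^N\notin\operatorname{range}[A_N,\varsigma]$.

Let $N\ge n+2$, and let $\delta_N>0$ be the least distance from $y^N$ to the subspaces in 2. Given $x$, put $r=A_Nx-y^N$ and $c=\|r\|/\sqrt N$, and choose $\varsigma$ with $\varsigma_ir_i=|r_i|$. Both $\|r\|$ and $\|r-c\varsigma\|$ are at least $\delta_N$, so

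$$\sum_i(r_i^2-c^2)^2\ge c^2\sum_i(|r_i|-c)^2\ge\delta_N^4/N.$$

Thus

$$\inf_x\varepsilon_\delta^N(x)>0\qquad(N\ge n+2). \tag{10}$$

Suppose that $N_k$ is not eventually constant. We argue as in [11]. Since $N_k\ge N_k^{\min}\ge N_0$, the number $\bar N=\limsup N_k$ is at least $n+2$. This size is entered from below infinitely often. At late entries S4 cannot raise the lower bound, since the size would then stay at $\bar N$. By (10), $\hat f_{\bar N}$ therefore decreases by a fixed positive amount between consecutive late entries. This contradicts $\hat f_{\bar N}\ge0$.

Hence $N_k=N$ for all large $k$. The function $\hat f_N$ is a strongly convex quadratic; let $\hat x$ be its minimizer. By A1 and (5), the hypotheses of Lemma 2.1 hold. So $x_k\to\hat x$, at the stated rate, and $dm_k\to0$.

We claim that $\varepsilon_\delta^N(\hat x)>0$. For $N\ge n+2$ this follows from (10). For $N=n+1$, the residual at $\hat x$ is nonzero and is annihilated by $A_N^T$. By 1 it is not a multiple of a sign vector, which proves the claim.

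Thus $dm_k<d\,\varepsilon_\delta^N(x_k)$ for large $k$. Unless $N=N_{\max}$, the size would be increased. ■

The bound $n+1$ cannot be lowered for any choice of parameters.

**Theorem 3.2.** *Let $2\le N_0\le n$ and $p_k=-g_k$. For every $x_0$ and all parameter values, Algorithm 1 freezes on a nonempty open set of data.*

*Proof.* Choose $A$ so that $\lambda_m<\min\{1,2(1-\eta)\}$ and $\lambda_1$ is simple, with $v_1=(1,\dots,1)^T/\sqrt m$. Since $\psi(v_1)=0$, there is $\phi\in(0,\pi/2)$ such that $dz\psi(u)<2\lambda_1$ for all unit vectors $u$ at angle at most $\phi$ from $\pm v_1$. Choose $y$ so that $r_0\ne0$ makes an angle smaller than $\phi$ with $v_1$. The simplicity of $\lambda_1$ and all these strict inequalities persist under small perturbations of $(A,y)$.

For such data, unit steps are accepted and $r_k=(I-K)^kr_0$. Since $0<1-\lambda_j\le1-\lambda_1$, the angle between $r_k$ and $v_1$ does not increase. Now (7) gives (8). ■

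By Lemma 2.2, the negative gradient method therefore solves (1) for almost all data exactly when $N_0>n$. If $N_{\max}\ge n$ and $\varepsilon_k>0$, then for almost all data the frozen runs satisfy every hypothesis of [12, Lemma 3.3, Theorems 4.1 and 4.2] except (2).

## 4 Gaussian data and descent directions

The open set in Theorem 3.2 could be very small. To measure how common freezing is, we use the standard regression model.

**A 2.** *The data satisfy $y_i=a_i^Tx^\natural+\sigma e_i$, where the $a_i\sim\mathcal N(0,\tau^2I_n)$ and $e_i\sim\mathcal N(0,1)$ are independent. The vectors $x_0$ and $x^\natural$ are deterministic, with $\|x_0-x^\natural\|\le R$. The numbers $\tau,\sigma>0$, $R$, $d$, $z$ and the line search parameters, including $\{\varepsilon_k\}$, do not depend on $n$.*

From now on $2\le m=N_0\le n$, the size $N_{\max}>m$ is arbitrary, and

$$s=n-m.$$

The abbreviation w.h.p. means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n,m,k$ and may change between occurrences.

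The point $x_\infty$ can be a poor estimate. Its expected excess risk is at least $\sigma^2m/(s-1)$ for $s\ge2$, see [2]. This is of order $n^{1/4}$ when $s$ is of order $n^{3/4}$.

Write $A=\tau G$, and let $\mu_1\le\dots\le\mu_m$ be the singular values of $G$, so that $\lambda_j=2\tau^2\mu_j^2/m$. We use four known facts.

- **(R1)** [7, Theorem II.13] For $t\ge0$, each of the events $\mu_1<\sqrt n-\sqrt m-t$ and $\mu_m>\sqrt n+\sqrt m+t$ has probability at most $e^{-t^2/2}$.
- **(R2)** [18], [19, Theorem 1.6] The $l$th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $Cl/\sqrt n$ with probability at least $1-e^{-cl}$.
- **(R3)** [16] If $m/n\to1$ and $\lambda^\circ<8\tau^2$, then for some $c>0$, w.h.p. at least $cm$ of the $\lambda_j$ exceed $\lambda^\circ$.
- **(R4)** [14] Let $U$ be uniform on the unit sphere of $\mathbb R^m$, and let $\omega_m$ be the median of the 1-Lipschitz function $\|U\|_4$. Then $P(|\|U\|_4-\omega_m|>t)\le Ce^{-cmt^2}$.

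Since $E\|U\|_4^4=3/(m+2)$, we have $\omega_m^4\le6/m$. Writing $U$ as a normalized Gaussian vector and using the law of large numbers gives $m\omega_m^4\to3$.

For small samples the bound $\psi\le1$ is enough.

**Theorem 4.1.** *Suppose that A2 holds, scaled gradient directions are used, and*

$$\kappa_0:=\frac{\min\{2,\,4\beta(1-\eta)\}}{dz}>1. \tag{11}$$

*Put $\varrho=(\sqrt{\kappa_0}-1)/(\sqrt{\kappa_0}+1)$. If $m/n\le\min\{\varrho^2,\,2\tau^2(1-\varrho)^2\}$, then Algorithm 1 freezes with probability at least*

$$1-2\exp\big(-(\varrho\sqrt n-\sqrt m)^2/2\big).$$

*Proof.* By (R1), with this probability all $\mu_j$ lie in $[(1-\varrho)\sqrt n,(1+\varrho)\sqrt n]$. Then $1\le\lambda_m\le\kappa_0\lambda_1$, and (9) gives $dm_k\ge dzf_k$. This implies (8). ■

The experiments in [12] use $\beta=d=1/2$, $\eta=10^{-4}$, $z=1.96$ and $N_0=3$. For these values, $\tau=1$ and $n=1000$, the probability that the iterates never use a fourth observation exceeds $0.998$.

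For larger samples we need to know how the residual is spread over its coordinates. The line search cannot detect this, which allows a rotation argument.

**Lemma 4.1.** *Suppose that A2 holds and that the directions of the fixed-sample run depend measurably on the data, and only through the function $\hat f_m$. Let $O$ be a Haar distributed orthogonal $m\times m$ matrix, independent of the data. Then the sequences $(u_k)$ and $(Ou_k)$ have the same law, with the convention that $u_k=0$ if $r_k=0$.*

*Proof.* The pair $(OA,Oy)$ has the same law as $(A,y)$. It defines the same function $\hat f_m$, hence the same iterates, and its residuals are $Or_k$. ■

**Theorem 4.2.** *In addition to the assumptions of Lemma 4.1, suppose that along the fixed-sample run*

$$-p_k^Tg_k\ge c_1\max\Big\{\frac{\|g_k\|^2}{1+\lambda_m},\ \|p_k\|\|g_k\|\Big\}\quad\text{for all }k, \tag{12}$$

*with a constant $c_1>0$ independent of $n$. For each $\gamma\in(0,1)$ there are $c,C>0$ such that, if $\gamma n\le m\le n-Cn^{3/4}$, then*

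$$P\big(N_k=N_0\text{ for all }k\le e^{cs^2/n}\big)\ge1-Ce^{-cs^2/n}.$$

*Proof.* Apply (R1) with $t=(\sqrt n-\sqrt m)/2\ge s/(4\sqrt n)$. Outside an event of probability at most $2e^{-s^2/(32n)}$, we have $\lambda_1\ge\tau^2s^2/(8n^2)$ and $\lambda_m\le8\tau^2/\gamma$. Then (5), (7) and (12) give

$$dm_k\ge dz\,bf_k,\qquad b=c'(s/n)^2,$$

with a constant $c'>0$.

Since $\psi(u)^2\le2\|u\|_4^4$, a violation of (8) now requires $\|u_k\|_4>(b^2/2)^{1/4}$. If $s\ge Cn^{3/4}$ with $C$ large, this level is at least $2\omega_m$. By Lemma 4.1 and (R4), for each $k$ it is exceeded with probability at most $Ce^{-c''s^2/n}$, because $mb\ge c'\gamma s^2/n$. A union bound proves the claim with $c=\min\{c''/2,1/32\}$. ■

Condition (12) covers the scaled gradient directions. It also covers all directions that satisfy A1 from the first iteration with fixed constants.

## 5 The negative gradient direction

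Throughout this section A2 holds and $p_k=-g_k$. The thresholds come from comparing the two sides of (8). The slowest mode gives $dm_k/f_k$ of order $\lambda_1$, which is about $(s/n)^2$, while $\psi$ is typically of order $n^{-1/2}$. We first make both estimates precise.

**Lemma 5.1.** *If $m/n\to1$, then w.h.p.*

$$\lambda_m\le8\tau^2+o(1),\qquad 2\lambda_1=(1+o(1))\,\tau^2(s/n)^2+o(n^{-1/2}).$$

*Proof.* The first bound follows from (R1). For the second we show that

$$E\mu_1\le\sqrt n-\sqrt m+8. \tag{13}$$

By [17], the singular values of $G$ have the same law as those of a lower bidiagonal $m\times m$ matrix $B$ with independent entries $B_{ii}\sim\chi_{n-i+1}$ and $B_{i+1,i}\sim\chi_{m-i}$. Let $l=\lfloor\sqrt m\rfloor$, $t_i=\max\{l+1-i,0\}$ and $w_i=(-1)^it_i$. Then $(B^Tw)_i=0$ for $i>l$, and

$$|(B^Tw)_i|=|(B_{ii}-B_{i+1,i})t_i+B_{i+1,i}|\qquad(i\le l).$$

Since $\operatorname{Var}\chi_j\le1$, we have $E(\chi_j-\sqrt j)^2\le2$. Hence, for $i\le l$, the $L^2$ norm of $B_{ii}-B_{i+1,i}$ is at most

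$$\sqrt n-\sqrt{m-l}+2\sqrt2\le\sqrt n-\sqrt m+4.$$

Minkowski's inequality and $\|w\|^2\ge l^3/3$ give

$$E\frac{\|B^Tw\|}{\|w\|}\le\sqrt n-\sqrt m+4+\frac{\sqrt{3m}}l,$$

and (13) follows from $l\ge\sqrt m/2$.

The number $\mu_1$ is a 1-Lipschitz function of $G$. By Gaussian concentration [14], (13) and (R1), w.h.p. it is within $n^{1/8}$ of $\sqrt n-\sqrt m=s/(\sqrt n+\sqrt m)$. Substituting in $\lambda_1=2\tau^2\mu_1^2/m$ completes the proof. ■

Write $\rho_j=v_j^Tr_0$. Given $A$, the $\rho_j$ are independent $\mathcal N(b_j,\sigma^2)$ variables, where $b_j=v_j^TA(x_0-x^\natural)$. A noncentral chi-square variable stochastically dominates the central one. Therefore, if $m\to\infty$ and $I$ is an index set determined by $A$ with $|I|\to\infty$ in probability, then w.h.p.

$$\sum_{j\in I}\rho_j^2\ge\sigma^2|I|/2,\qquad f_0\le C. \tag{14}$$

The second bound holds because the entries of $r_0$ are independent centered Gaussians of bounded variance.

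Freezing involves infinitely many iterations, so a union bound over $k$ is not available. However, backtracking uses only finitely many step sizes, and the corresponding matrices commute. This lets us cover the whole trajectory by counting the cells of a hyperplane arrangement, a device familiar from Vapnik–Chervonenkis theory.

**Lemma 5.2.** *If $\liminf m/n>0$, then $\sup_{k\ge0}|\sqrt m\,\psi(u_k)-\sqrt2|\to0$ in probability.*

*Proof.* W.h.p. $\lambda_m\le C$. By (5), all step sizes then belong to $\{\beta^j:0\le j<J\}$ for a fixed $J$. Almost surely $\rho_i\ne0$ and $\beta^j\lambda_i\ne1$ for all $i,j$. Fix data with these properties.

Let $\pi_j(k)$ be the number of steps of size $\beta^j$ before iteration $k$. Then

$$v_i^Tr_k=\rho_i\prod_{j<J}(1-\beta^j\lambda_i)^{\pi_j(k)}.$$

The sign of this number is determined by the parities of the $\pi_j(k)$. Its absolute value is $\exp L_i(\pi(k))$, where $L_i$ is an affine function on $\mathbb R^J$.

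Consider the affine functions

$$L_i-L_{i'}-hm^{-2},\qquad1\le i,i'\le m,\quad h\in\mathbb Z,\quad|h|\le m^4.$$

Call $k$ and $k'$ equivalent if $\pi(k)$ and $\pi(k')$ have the same parities and give each of these functions the same sign in $\{-,0,+\}$. A family of $H$ affine functions on $\mathbb R^J$ has at most $(2H+1)^J$ sign patterns. So there are at most $m^C$ classes.

Let $k$ and $k'$ be equivalent. The functions with $h=0$ show that some index $i_*$ maximizes $L_i$ at both points. For each $i$, the two values of $L_i-L_{i_*}$ are nonpositive, and they are either both below $-m^2$ or within $m^{-2}$ of each other. Thus the coordinates of

$$r_k/|v_{i_*}^Tr_k|\quad\text{and}\quad r_{k'}/|v_{i_*}^Tr_{k'}|$$

in the basis $(v_i)$ differ by at most $m^{-2}$. Both vectors have norm at least one, so $\|u_k-u_{k'}\|\le2m^{-3/2}$.

Now take $O$ as in Lemma 4.1. Apply (R4) with $t=m^{-1/3}$ to $Ou_k$ for one $k$ in each class. With conditional probability at least $1-Cm^Ce^{-cm^{1/3}}$,

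$$\sup_k\big|\|Ou_k\|_4-\omega_m\big|\le m^{-1/3}+2m^{-3/2}=o(m^{-1/4}).$$

By Lemma 4.1, $\sup_k|m\|u_k\|_4^4-3|\to0$ in probability. The definition of $\psi$ gives the result. ■

Let $\bar\alpha$ be the largest number in $\{1,\beta,\beta^2,\dots\}$ with $4\tau^2\bar\alpha<1-\eta$, and define

$$c_*=\Big(\frac{\sqrt2\,dz}{\bar\alpha\,\tau^2}\Big)^{1/2}.$$

**Theorem 5.1.** *Suppose that A2 holds and $p_k=-g_k$.*

1. *Assume that $\liminf m/n>0$ or that (11) holds. If $\liminf s/n^{3/4}>c_*$, then the probability of freezing tends to one.*
2. *Assume that $4\tau^2<1-\eta$. If $\limsup s/n^{3/4}<c_*$, then the probability of freezing tends to zero.*

*Proof.* For part 1, by passing to subsequences we may assume that $m/n\to\gamma\in[0,1]$.

If $\gamma=0$, then (11) holds and Theorem 4.1 applies. If $0<\gamma<1$, then (R1) and (9) give $dm_k\ge cf_k$ for all $k$ w.h.p., while $\sup_k\psi(u_k)\to0$ in probability.

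Let $\gamma=1$. By Lemma 5.1, w.h.p. $\bar\alpha\le2(1-\eta)/\lambda_m$, so $\alpha_k\ge\bar\alpha$ for all $k$. By (7) and Lemmas 5.1 and 5.2, w.h.p.

$$\sqrt n\,\inf_k\frac{dm_k}{f_k}\ge(1+o(1))\,\bar\alpha\tau^2\frac{s^2}{n^{3/2}}-o(1),\qquad \sqrt n\,\sup_kdz\psi(u_k)\le\sqrt2\,dz+o(1).$$

The definition of $c_*$ now gives (8).

In part 2 we have $\bar\alpha=1$ and $m/n\to1$. W.h.p. $\lambda_m<2(1-\eta)$ and $\lambda_1<\min\{1,2\eta\}$. Then $\alpha_k=1$ for all $k$, and $|1-\lambda_j|<1-\lambda_1$ whenever $\lambda_j>\lambda_1$. Since $\rho_1\ne0$ almost surely,

$$dm_k/f_k=2u_k^TKu_k\to2\lambda_1\qquad(k\to\infty).$$

By Lemmas 5.1 and 5.2, w.h.p. $2\lambda_1<\inf_kdz\psi(u_k)$. So (8) fails for large $k$. ■

We next allow arbitrary $\tau$, so that backtracking may be active. Recall the exponent $\theta(\nu)\in(1/2,3/4]$ from (3).

**Theorem 5.2.** *Suppose that A2 holds, $p_k=-g_k$, and $\varepsilon_k=O(k^{-\nu})$ for some $\nu>1$. If $s\le n^{\theta(\nu)-\zeta}$ for a fixed $\zeta>0$, then the probability of freezing tends to zero.*

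*Proof.* We may assume that $\zeta<1/2$. Put $\theta=\theta(\nu)$ and $l=\lceil n^{\theta-\zeta}\rceil$. We bound $f_T$ from below at a suitable iteration $T$, and show that freezing would force a smaller value.

Complete $G$ to a square matrix by adding $s$ independent Gaussian rows. By interlacing, $\mu_l$ is at most the $(l+s)$th smallest singular value of that matrix. Since $s\le l$, (R2) gives $\lambda_l\le C(l/n)^2$ w.h.p.

Choose a deterministic multiple $T$ of $2M$, of order $(n/l)^2$, such that this bound implies $\lambda_l\le1/(2T)$. As $\alpha_k\le1$, we have $\prod_{k<T}(1-\alpha_k\lambda_j)\ge1/2$ for $j\le l$. By (14), w.h.p.

$$f_T\ge\frac1{4m}\sum_{j\le l}\rho_j^2\ge\frac{\sigma^2l}{8m}\ge cT^{-1/2}. \tag{15}$$

Also, w.h.p. $f_0\le C$, $\lambda_m\le C$ and $\inf_k\psi(u_k)\ge n^{-1/2}$. Suppose that all these bounds hold and that the algorithm freezes. Then

$$dm_k\ge dz\,n^{-1/2}f_k,\qquad f_{k+1}\le(1+\lambda_m)^2f_k.$$

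Lemma 2.1 applies with $q\ge cn^{-1/2}$, and $\Phi_{T/2}\le f_0+\sum_k\varepsilon_k\le C$. Iterating (6) from $T/2$ to $T$ gives

$$f_T\le(1-q)^{T/(2M)}\Phi_{T/2}+\frac Mq\sup_{k\ge T/2}\varepsilon_k\le Ce^{-cT/\sqrt n}+C\sqrt n\,T^{-\nu}. \tag{16}$$

The number $T$ is of order $n^{2-2\theta+2\zeta}$, and $2-2\theta=\max\{1/2,\,1/(2\nu-1)\}$. Hence

$$T/\sqrt n\ge cn^{2\zeta},\qquad T^{\nu-1/2}\ge cn^{1/2+\zeta(2\nu-1)}.$$

Both terms on the right of (16) are therefore $o(T^{-1/2})$. For large $n$ this contradicts (15). ■

Theorems 5.1 and 5.2 show that the exponent is $3/4$ for every $\tau$ whenever $\varepsilon_k=O(k^{-3/2})$. This includes the monotone rule and the R-linear tolerances of [12, Theorem 4.3].

For slower tolerances the smaller exponent in Theorem 5.2 is attained. The tolerance admits unstable unit steps, which keep the largest eigenmodes excited. The quantity $dm_k$ counts their oscillation as progress.

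**Theorem 5.3.** *Suppose that A2 holds, $p_k=-g_k$, and*

$$\beta=\frac12,\qquad\frac{1+\eta}4<\tau^2<\frac{1-\eta}2,\qquad\varepsilon_k=\varepsilon_0(k+1)^{-\nu},$$

*where $\varepsilon_0>0$ and $1<\nu<3/2$. If $\liminf m/n>0$ and $s/n^{\theta(\nu)}\to\infty$, then the probability of freezing tends to one.*

*Proof.* By Theorem 5.1 and passage to subsequences, we may assume that $m/n\to1$. W.h.p. $\lambda_m\le4(1-\eta)$, so $\alpha_k\in\{1,1/2\}$. Define

$$w_k(\lambda)=\prod_{i<k}(1-\alpha_i\lambda)^2,\qquad W_k(S)=\frac1m\sum_{j:\lambda_j\in S}w_k(\lambda_j)\rho_j^2.$$

Then $f_k=W_k((0,\infty))$, and

$$dm_k\ge\frac12\|g_k\|^2=\frac1m\sum_j\lambda_jw_k(\lambda_j)\rho_j^2\ge W_k((1,\infty)). \tag{17}$$

*The large eigenvalues.* Fix $\lambda^\circ$ with $2(1+\eta)<\lambda^\circ<8\tau^2$, and put

$$V_k=W_k([\lambda^\circ,\infty)),\qquad V_k'=W_k([2(1-\eta),\lambda^\circ)).$$

By (R3) and (14), w.h.p. $V_0\ge c$ and $f_0\le C$. For $2(1-\eta)\le\lambda\le\lambda^\circ\le\lambda'$ and $\alpha\in\{1,1/2\}$,

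$$|1-\alpha\lambda|\le|1-\alpha\lambda^\circ|\le|1-\alpha\lambda'|.$$

For $\alpha=1/2$ this uses $\lambda^\circ/2-1>\eta$. Thus $V_k'\le w_k(\lambda^\circ)f_0$ and $V_k\ge w_k(\lambda^\circ)V_0$, which gives $V_k'\le CV_k$ for all $k$.

If the unit step is accepted at iteration $k$, then $V_{k+1}\ge V_k$, because $\lambda^\circ>2$. If it is rejected, then $\tilde C_k\ge f_k$ implies

$$\begin{aligned}\varepsilon_k&<\hat f_m(x_k-g_k)-f_k+\eta\|g_k\|^2\\&=\frac1m\sum_j\lambda_j\big(\lambda_j-2(1-\eta)\big)w_k(\lambda_j)\rho_j^2\le8(V_k+V_k')\le CV_k.\end{aligned}$$

In that case $V_{k+1}\ge(\lambda^\circ/2-1)^2V_k\ge c\varepsilon_k$. Since $\varepsilon_k$ decreases, induction and (17) give

$$dm_k\ge V_k\ge c(k+1)^{-\nu}\qquad\text{for all }k. \tag{18}$$

*The small eigenvalues.* For $0<\lambda\le1$,

$$w_k(\lambda)\le(1-\lambda/2)^{2k}\le e^{-\lambda k}\le C\lambda^{-\nu}(k+1)^{-\nu}.$$

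Put $X=\frac1m\sum_j\rho_j^2\lambda_j^{-\nu}$. Then $W_k((0,1])\le CX(k+1)^{-\nu}$. Together with (17) and (18), this gives

$$f_k\le(1+CX)\,dm_k\qquad\text{for all }k. \tag{19}$$

*The size of $X$.* By interlacing, $\mu_j$ is at least the smallest singular value of the matrix formed by the first $m-j+1$ rows of $G$. By (R1), that value is at least $(s+j-1)/(4\sqrt n)$, except with probability at most $e^{-s^2/(32n)}$. Since $\theta(\nu)>1/2$, a union bound shows that w.h.p.

$$\lambda_j\ge\frac{\tau^2(s+j-1)^2}{8n^2}\qquad\text{for all }j. \tag{20}$$

The matrix $\frac2mA^TK^{-1}A$ is an orthogonal projection, so $\sum_jb_j^2/\lambda_j\le mR^2/2$. On the event (20),

$$E[X\mid A]\le\frac{R^2}2\lambda_1^{1-\nu}+\frac{\sigma^2}m\sum_j\lambda_j^{-\nu}\le C(n/s)^{2\nu-1}.$$

This is $o(\sqrt n)$, because $s/n^{\theta(\nu)}\to\infty$ and $(1-\theta(\nu))(2\nu-1)=1/2$. By Markov's inequality, $X/\sqrt n\to0$ in probability.

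Finally, Lemma 5.2 gives $\sup_k\psi(u_k)\le C/\sqrt n$ w.h.p. So w.h.p. (19) implies (8) for all $k$. ■

The decay exponent $\nu=1.1$ is used in the experiments of [12], there with a different decrease measure. For this value, under the conditions of Theorem 5.3, the threshold is $n-N_0=n^{7/12+o(1)}$. With $\varepsilon_k=0$ on the same data it is $n^{3/4+o(1)}$.

## 6 Conclusions

For linear least squares with the negative gradient direction and the rule (4), assumption (2) can be dropped for almost all data exactly when $N_0>n$. For Gaussian data and the parameter values of [12], the method fails with probability tending to one whenever $N_0\le n-Cn^{3/4}$, with a constant $C$ depending on the scale of the features. In this model it is therefore reliable only if it starts with $(1-o(1))n$ observations or more. The tolerances $\varepsilon_k$ do not affect the convergence statement for $N_0>n$, but they can change the exponent of the freezing threshold.

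The failure is easy to prevent. One can start with $N_0>n$, or bound the lack of precision below by a positive constant, which enforces (2) by construction.

One question is left open. In the window between the freezing threshold and $N_0=n$, we proved that the sample size leaves its initial value with high probability. We have not proved that it then settles at $N_{\max}$.
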